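\documentclass[reqno]{amsart}
\usepackage[left=1in,right=1in,top=.95in,bottom=.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\tp}{\tilde\partial}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\TI}{\mathrm{T}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Failure of the free Otto--Villani theorem]{Failure of the Otto--Villani theorem for non-microstates free entropy with smooth potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

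\begin{abstract}
The Otto--Villani theorem deduces Talagrand's transport inequality from the logarithmic Sobolev inequality. Ledoux proved its free analogue for one variable, and Fathi and Nelson raised the question for several. We show that for the non-microstates free entropy it fails in every number $n\geq2$ of variables: there is a smooth (not analytic) potential which satisfies the free logarithmic Sobolev inequality, while its unique free Gibbs law satisfies the non-microstates Talagrand inequality with no positive constant. We also show, again with smooth potentials, that the weaker Talagrand inequality for the microstates entropy does not follow with any constant independent of $n$.
\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{The Otto--Villani theorem}

Let $\mu=e^{-V}dx$ be a probability measure on $\R^n$, and write $H_\mu$ and $I_\mu$ for the relative entropy and the relative Fisher information. The logarithmic Sobolev inequality (LSI) and Talagrand's inequality \cite{Tal96} with constant $\rho$ state that, for all $\nu$,
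\[
H_\mu(\nu)\leq\frac1{2\rho}I_\mu(\nu)\qquad\text{and}\qquad W_2(\nu,\mu)^2\leq\frac2\rho H_\mu(\nu),
\]
respectively. Otto and Villani \cite{OV00} proved that the first implies the second (see also \cite{BGL01}). The potential need not be convex, and the constant is preserved. The reason is geometric. The Fisher information is the squared slope of the entropy for the distance $W_2$, so the LSI bounds the length of the gradient flow from $\nu$ to $\mu$.

\subsection*{Free functional inequalities}

Voiculescu defined two free entropies, the microstates entropy $\chi$ \cite{VoiII} and the non-microstates entropy $\chi^*$ \cite{VoiV}, and $\chi\leq\chi^*$ by \cite{BCG03}. The second is built from the free Fisher information $\Phi^*$. If $Y$ minimizes the free entropy relative to a potential $V$, the two inequalities become
\[
\chi^*(X\mid V)-\chi^*(Y\mid V)\leq\frac1{2\rho}\Phi^*(X\mid V)\qquad\text{and}\qquad W_2(X,Y)^2\leq\frac2\rho\big(E(X\mid V)-E(Y\mid V)\big),
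\]
where $E$ is $\chi^*$ or $\chi$. The free LSI goes back to Biane and Speicher \cite{BS01}, and the free Talagrand inequality to Biane and Voiculescu \cite{BV01}. For one variable, both were extended to uniformly convex potentials in \cite{Bia03,HPU04}. For several variables, Hiai and Ueda \cite{HU06} proved the Talagrand inequality with $\chi$ for sums of uniformly convex one-variable potentials, and Dabrowski \cite{Dab10} proved it with $\chi^*$ for the quadratic potential. (The logarithmic Sobolev inequalities of \cite{CGP26,DW26} are of another kind: they concern densities in a fixed von Neumann algebra.)

Ledoux \cite{Led05} proved the free Otto--Villani theorem for one variable, where $\chi=\chi^*$. In their work on free Stein kernels, Fathi and Nelson \cite{FN17} pointed out that the implication is unknown for several variables, and attributed the difficulty to the scarcity of free monotone transport maps.

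We show that the implication is false for $\chi^*$. For every $n\geq2$, Theorem \ref{thm:two} gives a smooth potential in $n$ variables which satisfies the free LSI, and for which the Talagrand inequality with $\chi^*$ fails for every $\rho>0$. The potential has exactly one free Gibbs law. This law is semicircular, and it minimizes both relative entropies.

One might still hope to deduce the weaker inequality with $E=\chi$, with the same constant or a fixed multiple of it. Theorem \ref{thm:micro} rules this out. For every $\varepsilon>0$ and all large $n$, there is a smooth potential which satisfies the free LSI with $\rho=1$, and whose relative entropies have a unique, semicircular minimizer, although even the microstates Talagrand inequality fails with $\rho=\varepsilon$.

Our potentials are self-adjoint expressions in the variables, with no traces among their coefficients. They involve $C^\infty$ cutoff functions, so they are not power series as in \cite{FN17}, and we do not settle the question within that class. The hypothesis is always the LSI for $\chi^*$; we do not discuss the consequences of an LSI for $\chi$.

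\subsection*{Hidden variables}

A recent preprint of OpenAI \cite{OAI26}, reworked by Jekel \cite{Jek26}, exhibits tuples with $-\infty<\chi<\chi^*$. It shows that $\chi^*$ can overlook structure that costs matrix volume, and this is our starting point. We use a volume-preserving map $(x,y)\mapsto(x,y+aP(x))$ with many more variables $y$ than variables $x$. When $x$ is observed through strong noise, the conjugate variables treat $P(x)$ almost as a fresh semicircular tuple, and so the map can increase $\chi^*$ by a large amount.

The Fisher information bounds in \cite{OAI26,Jek26} come from the chaos expansion of the semicircular noise, together with the free cumulants of one given law. We borrow the use of the chaos expansion. An LSI, however, concerns all laws, and we need a bound that survives small $L^2$ perturbations of the conjugate variables. Proposition \ref{prop:hidden} obtains one by an induction on the degree of the test polynomial, modeled on density evolution in coding theory \cite{RU01}. In Sections \ref{sec:two} and \ref{sec:micro} we build this map into potentials, in such a way that it is switched off near the semicircular law.

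\section{Definitions and Notation}

All von Neumann algebras carry a faithful normal tracial state $\tau$, and all tuples are bounded. A \emph{standard} tuple is a tuple of free semicircular operators with mean $0$ and variance $1$.

\subsection{Norms and coordinates}

We write $\ip xy=\tau(y^*x)$, summed over the coordinates for tuples. The operator norm is $\|\cdot\|$ and the $L^p$ norm is $\|\cdot\|_p$. The space $L^2(M)\otimes L^2(M)$ has the product inner product. The distance $W_2(X,Y)$ of \cite{BV01} is the infimum of $\|X'-Y'\|_2$ over tuples $X',Y'$ in a common algebra having the laws of $X,Y$.

Tuples are self-adjoint, with one notational exception. Suppose the index set has an involution $i\mapsto\bar\imath$ without fixed points. A family with $x_{\bar\imath}=x_i^*$ is then identified with the tuple of its \emph{real coordinates} $\sqrt2\operatorname{Re}x_i$, $\sqrt2\operatorname{Im}x_i$, with one $i$ from each orbit. This is a unitary change of coordinates, under which standard tuples correspond to circular families. For a self-adjoint coordinate we put $\bar\imath=i$.

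\subsection{Smooth functions and conjugate variables}

A \emph{smooth function} of non-commuting variables, possibly with coefficients in a von Neumann algebra $B$, is an expression formed by finitely many sums, products, adjoints and operations $F\mapsto g(F)$, with $F$ self-adjoint and $g\in C^\infty(\R)$. The free difference quotients $\partial_j$ vanish on $B$ and obey the chain rule, in which $g$ contributes its divided difference. On a compact square, that divided difference is an absolutely convergent Fourier integral, so $\partial_jF(X)$ belongs to the projective tensor product. The derivative of $F$ at $X$ is $dF[h]=\sum_j\partial_jF\#h_j$, where $(A\otimes A')\#h=AhA'$. We write $d_xF$ for the partial derivative in a group $x$ of variables. We shall use that a Lipschitz function $g$ is Lipschitz for $\|\cdot\|_2$ with the same constant, and that $g$ is Lipschitz for $\|\cdot\|$ if $g'\in C_c^\infty(\R)$.

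A \emph{smooth potential} $V$ is a self-adjoint smooth function with scalar coefficients. Its cyclic gradient $\D V(X)$ is the gradient of $X\mapsto\tau(V(X))$.

The \emph{conjugate variables} of $X$ relative to $B$ are the vectors $\xi_j\in L^2(W^*(B,X))$, if they exist, such that $\ip F{\xi_j}=\ip{\partial_jF}{1\otimes1}$ for all polynomials $F$ over $B$. By approximation this then holds for all smooth $F$. The default is $B=\mathbb C$. We recall some facts from \cite[Sections 3 and 4]{VoiV}. Adjoining a free algebra to $B$ does not change the conjugate variables. Dropping variables or coefficients replaces them by conditional expectations. For smooth $A,A'$,
\begin{equation}\label{eq:adjoint}
\ip{\partial_jF}{A\otimes A'}=\ip F{\,A\xi_jA'-(1\otimes\tau)(\partial_{\bar\jmath}A)A'-A(\tau\otimes1)(\partial_{\bar\jmath}A')}.
\end{equation}
Finally, if $S$ is standard and free from $W^*(B,X)$, then $X+\sqrt tS$ has conjugate variables
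\begin{equation}\label{eq:heat}
\xi_j(t)=\mathcal E_t(S_j)/\sqrt t=\mathcal E_t(\xi_j),
\end{equation}
where $\mathcal E_t$ is the conditional expectation onto $W^*(B,X+\sqrt tS)$. The second formula applies when $\xi_j$ exists.

\subsection{The two inequalities}

We have $\Phi^*(X)=\|\xi\|_2^2$ and
\[
\chi^*(X)=\frac12\int_0^\infty\Big(\frac n{1+t}-\Phi^*(X+\sqrt tS)\Big)dt+\frac n2\log(2\pi e).
\]
The entropy $\chi(X)$ is the normalized exponential growth rate of the volume of matrix approximants of $X$ \cite{VoiII}. Following \cite{FN17}, we put $E(X\mid V)=\tau(V(X))-E(X)$ for $E\in\{\chi,\chi^*\}$, and $\Phi^*(X\mid V)=\|\xi-\D V(X)\|_2^2$. The latter is $+\infty$ if $\xi$ does not exist. If it vanishes, the law of $X$ is a \emph{free Gibbs law} for $V$.

\begin{defi}
Suppose $Y$ minimizes $\chi^*(\,\cdot\mid V)$, and let $\rho>0$. We say that $V$ satisfies $\LSI(\rho)$, respectively $\TI_E(\rho)$, if for all tuples $X$
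\[
\chi^*(X\mid V)-\chi^*(Y\mid V)\leq\frac1{2\rho}\Phi^*(X\mid V),\qquad\text{respectively}\qquad W_2(X,Y)^2\leq\frac2\rho\big(E(X\mid V)-E(Y\mid V)\big).
\]
\end{defi}

Our minimizers will be semicircular, so that $\chi(Y)=\chi^*(Y)$. Since $\chi\leq\chi^*$, such a $Y$ also minimizes $\chi(\,\cdot\mid V)$, and $\TI_{\chi^*}(\rho)$ implies $\TI_\chi(\rho)$.

\subsection{The entropy carried by a group of variables}

Fix scales $s_1,\dots,s_n>0$ and let $Y=(s_jS_j)_j$ with $S$ standard. Write an arbitrary tuple as $X=(s_jx_j)_j$, and call the $x_j$ its \emph{normalized variables}. Let $x$ be a group of $q$ normalized variables with a common scale $s$. Denote by $\xi_x$ the conjugate variables of $x$ in the normalized tuple, and by $\xi_x(t)$ those of the corresponding group $x(t)=x+\sqrt tS_x$ in the normalization of $X+s\sqrt tS$, with $S$ free from $X$. Put
\[
K_x=\frac12\int_0^\infty\Big(\|\xi_x(t)\|_2^2-\frac q{1+t}\Big)dt,\qquad H_x=\frac12\int_0^\infty\Big\|\xi_x(t)-\frac{x(t)}{1+t}\Big\|_2^2dt.
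\]
Since $\ip{\xi_x(t)}{x(t)}=q$, we have $H_x=K_x+\frac12(\|x\|_2^2-q)$. Dropping other variables can only decrease $H_x$. The sum $H$ of the $H_x$ over all groups vanishes only when $X$ has the law of $Y$, because the semicircular law is characterized by its conjugate variables.

Let $Q=\frac12\sum_jx_j^2$, and let $V$ be a potential that agrees with $Q$ on a norm neighborhood of $Y$. The definition of $\chi^*$ gives
\begin{equation}\label{eq:D}
D(X):=\chi^*(X\mid V)-\chi^*(Y\mid V)=\tau(V(X))-\frac n2+\sum_xK_x=H+\tau\big((V-Q)(X)\big).
\end{equation}

\begin{lem}\label{lem:basic}
The following hold, also relative to a subalgebra $B$.
\begin{itemize}
\item[(a)] $K_x\geq-q\log(\|x\|_2/\sqrt q)$.
\item[(b)] $\|\xi_x(t)\|_2^2\leq q/(q\|\xi_x\|_2^{-2}+t)$. Hence $K_x\leq q\log(\|\xi_x\|_2/\sqrt q)$ and $H_x\leq\frac12\|\xi_x-x\|_2^2$.
\item[(c)] If $z$ is a single variable and $\xi_z=z+e+b$ with $e,b\in L^2$ self-adjoint, then
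\[
H_z\leq\tfrac12\|e\|_2^2+|\tau(bz)|+2\pi\|b\|_1.
\]
\end{itemize}
\end{lem}

\begin{proof}
Cauchy--Schwarz gives $\|\xi_x(t)\|_2^2\geq q^2/(\|x\|_2^2+qt)$, which integrates to (a). By \eqref{eq:heat}, $\xi_x(t)=\mathcal E_t(\theta\xi_x+(1-\theta)S_x/\sqrt t)$ for every $\theta\in\R$. Optimizing in $\theta$, integrating and using $\log s\leq s-1$ gives (b). For (c), take $\theta=1/(1+t)$, pair with $\xi_z(t)$, and use $\|\xi_z(t)\|\leq2/\sqrt t$ on the term containing $b$. This yields
\[
\|\xi_z(t)\|_2^2\leq\frac{\|z+e\|_2^2+t}{(1+t)^2}+\frac{4\|b\|_1}{\sqrt t(1+t)}.
\]
Thus $K_z\leq\frac12(\|z+e\|_2^2-1)+2\pi\|b\|_1$, and we conclude with $\ip{z+e}z=1-\tau(bz)$.
\end{proof}

We shall use the Talagrand inequality for the quadratic potential. It is due to \cite{BV01} for one variable and $B=\mathbb C$, and to \cite{Dab10} in general.

\begin{thm}[\cite{BV01,Dab10}]\label{thm:dab}
Let $x$ be a tuple in $M\supset B$, and compute $H_x$ for $x$ alone, relative to $B$. Then $\inf\|x-S\|_2^2\leq2H_x$, where the infimum is over standard tuples $S$, free from $B$, in tracial extensions of $M$.
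\end{thm}

In particular, if $x^\flat$ is obtained by truncating each coordinate of a group $x$ to $[-2,2]$, then
\begin{equation}\label{eq:tail}
\|x-x^\flat\|_2^2\leq W_2(x,S)^2\leq2H_x.
\end{equation}

\section{Polynomials that Pass for Semicircular Noise}

From now on $\Lambda$ is a large integer and $m$ is a prime in $[\Lambda^{30},2\Lambda^{30}]$. Unless stated otherwise, $C$ is a universal constant and $C_\Lambda$ is a constant bounded by $\Lambda^C$; both may change from line to line. We fix an odd, smooth, $1$-Lipschitz function $\vt$ with $\vt(s)=s$ on $[-4,4]$, $|\vt|\leq5$ and $\vt'$ compactly supported. It acts on a tuple through the real coordinates, and we abbreviate $\hat x=\vt(x)$.

\subsection{The polynomials}

Consider five disjoint layers of vertices. The layers $\sV_1,\sV_2,\sV_3$ are copies of the field $\F_m$, and $\sV_0,\sV_4$ are copies of $\F_m\times\{1,\dots,\Lambda\}$. Any two vertices in consecutive layers are joined by an edge. Let $\sE$ be the set of oriented edges, which we call \emph{letters}. Let $\sO$ be the set of ordered pairs with one vertex in $\sV_0$ and the other in $\sV_4$. Reversal is an involution on both sets, and
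\[
d:=|\sE|=4m^2(\Lambda+1),\qquad r:=|\sO|=2m^2\Lambda^2.
\]
In the manner of the designs of \cite{NW94}, let $\Gamma$ consist of the paths
\[
(q(0),c),\ q(1),\ q(2),\ q(3),\ (q(4),c'),\qquad q\in\F_m[s],\quad\deg q\leq2,\quad1\leq c,c'\leq\Lambda,
\]
and their reverses. We view them as words of four letters. Write $l(\gamma)\in\sO$ for the pair of endpoints of $\gamma$, and $\Gamma_l=\{\gamma\in\Gamma:l(\gamma)=l\}$. Since a quadratic is determined by three values:
\begin{itemize}
\item[(P1)] each $\Gamma_l$ consists of $m$ edge-disjoint paths;
\item[(P2)] a given letter occurs in at most $m\Lambda^2$ words of $\Gamma$;
\item[(P3)] a given pair of consecutive letters occurs in at most $\Lambda^2$ words of $\Gamma$.
\end{itemize}
For a family $x=(x_i)_{i\in\sE}$ with $x_{\bar\imath}=x_i^*$, let $x_\gamma$ be the product along $\gamma$ and define
\[
P_l(x)=m^{-1/2}\sum_{\gamma\in\Gamma_l}x_\gamma,\qquad l\in\sO.
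\]
Then $P_{\bar l}=P_l^*$. If $x$ is standard, the real coordinates of $P(x)$ have norm at most $3$. This follows from (P1) and the inequality $\|\sum a_j\|\leq\max\|a_j\|+2(\sum\|a_j\|_2^2)^{1/2}$ for free centered self-adjoint $a_j$ \cite{Voi86}.

\subsection{A norm adapted to the noise}

Let $B\subset M$, let $x=(x_i)_{i\in\sE}$ and $y=(y_l)_{l\in\sO}$ be in $M$, and let $(S_j)_{j\in\sE\sqcup\sO}$ be standard and free from $M$. Put
\begin{equation}\label{eq:noisy}
\tilde x_i=x_i+\sqrt{t'}S_i,\qquad\tilde y_l=y_l+\sqrt tS_l,\qquad t\geq1,\quad t'\geq m^2.
\end{equation}
The letter $f$ will denote a polynomial in $(\tilde x,\tilde y)$ over $B$, and $\tp_jf$ its difference quotients in these variables.

The chaos decomposition over $M$ writes $L^2(W^*(M,S))=\bigoplus_{p\geq0}\mathcal F_p$, where $\mathcal F_p$ is a sum of copies of $L^2(M)^{\otimes(p+1)}$ indexed by the words $j_1\cdots j_p$. The adjoint of the difference quotient in $S_j$ over $M$ is concatenation with the letter $j$ in the middle, written $g\otimes g'\mapsto g\diamond_jg'$. It maps $\mathcal F_p\otimes\mathcal F_q$ isometrically into $\mathcal F_{p+q+1}$, with orthogonal ranges for different $j$. For $g=\sum_pg_p$ with $g_p\in\mathcal F_p$, let $\|g\|_\sharp^2=\sum_p(p+1)^2\|g_p\|_2^2$. For a linear functional $\omega$ of $f$, let
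\[
|\omega|_k=\inf\big\{\|g\|_\sharp:\ \omega(f)=\ip fg\text{ whenever }\deg f\leq k\big\},\qquad|\omega|_{-1}=0.
\]
These are seminorms, and $|\omega(f)|\leq\|f\|_2\sup_k|\omega|_k$. For $v\in L^2(M)$ we put $[v]_k=|\ip\cdot v|_k\leq\|v\|_2$.

\begin{lem}\label{lem:concat}
For $v_l,v_l'\in L^2(M)$ and $k\geq-1$,
\[
\Big|\sum_{l\in\sO}\ip{\tp_l\,\cdot}{v_l\otimes v_l'}\Big|_{k+1}\leq3\Big(\sum_{l\in\sO}[v_l]_k^2[v_l']_k^2\Big)^{1/2}.
\]
Moreover, for $G\in L^2(M)\otimes L^2(M)$, we have $|\ip{\tp_l\,\cdot}G|_k\leq2\|G\|_2$ for $l\in\sO$ and $|\ip{\tp_i\,\cdot}G|_k\leq2\|G\|_2/m$ for $i\in\sE$.
\end{lem}

\begin{proof}
We have $\ip{\tp_lf}{g\otimes g'}=t^{-1/2}\ip f{g\diamond_lg'}$, and similarly for $\tp_i$ with $t'$. This gives the last two bounds. If $\deg f\leq k+1$, both tensor factors of $\tp_lf$ have degree at most $k$, so $v_l,v_l'$ may be replaced by any $g_l,g_l'$ representing them up to degree $k$. For each $h\geq1$,
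\[
\sum_{p+q+1=h}\frac{(h+1)^2}{(p+1)^2(q+1)^2}=\sum_{p+q+1=h}\Big(\frac1{p+1}+\frac1{q+1}\Big)^2\leq9.
\]
Cauchy--Schwarz in $(p,q)$ and orthogonality in $l$ now give $\|\sum_lg_l\diamond_lg_l'\|_\sharp^2\leq9\sum_l\|g_l\|_\sharp^2\|g_l'\|_\sharp^2$.
\end{proof}

\subsection{The Fisher information estimate}

If $P(x)$ were standard and free from everything else, each coordinate of $aP(x)+\sqrt tS$ would have Fisher information $1/(a^2+t)$. We show that almost the same bound holds in the presence of $\tilde x$.

\begin{prop}\label{prop:hidden}
For all large $\Lambda$ there is $\epsilon=\epsilon(\Lambda)>0$ with the following property. Let $x=(x_i)_{i\in\sE}$ and $y'=(y'_l)_{l\in\sO}$ be such that the conjugate variables of $(x,y')$ relative to $B$ are within $\epsilon$ of $(x,y')$ in $L^2$. Let $a\in[0,\Lambda]$ and $\nu\in[0,1]$. Let $\mu_l=\mu_{\bar l}^*$ be smooth functions of $x$ over $B$ with
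\[
\|\mu_l-aP_l(\hat x)\|_2\leq\epsilon,\qquad\|\partial_i\mu_l-a(\partial_iP_l)(\hat x)\|_2\leq\epsilon\qquad(i\in\sE,\ l\in\sO).
\]
Put $y=\nu y'+\mu$ in \eqref{eq:noisy}. Then the conjugate variable $\eta_l$ of $\tilde y_l$ in $(\tilde x,\tilde y)$, relative to $B$, satisfies
\[
\|\eta_l\|_2^2\leq\frac{1+t^{-1/2}}{a^2+t}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: integration by parts.} For a word $\alpha$ in the letters $\sE$, let $W_\alpha$ be the Wick polynomial of a standard family, evaluated at $\hat x$. Thus $W_\emptyset=1$, and $W_\gamma=\hat x_\gamma$ for subwords of words in $\Gamma$. Write $\gamma^*$ for the word obtained by reversing the order and the orientation of the letters. The Wick product formula is the polynomial identity
\begin{equation}\label{eq:wick}
W_\alpha W_\gamma^*=\sum_{\alpha=\alpha'\beta,\ \gamma=\gamma'\beta}W_{\alpha'\gamma'^*},
\end{equation}
a sum over the common suffixes $\beta$, including the empty one. Likewise $W_\gamma^*W_\alpha$ is a sum over common prefixes. In either product the empty word appears only if $\alpha=\gamma$.

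By Lemma \ref{lem:basic}(b) and Theorem \ref{thm:dab}, $x$ is within $2\epsilon$ of a standard family in some extension. So as $\epsilon\to0$, the moments of $\hat x$ tend to the standard ones, while $x-\hat x\to0$ and $\partial_i\hat x_j\to\delta_{ij}1\otimes1$ in $L^2$. Let $\alpha=\alpha_1i\alpha_2$ have length at most $6$. For a standard family, the vector in \eqref{eq:adjoint} with $j=i$, $A=W_{\alpha_1}$, $A'=W_{\alpha_2}$ is exactly $W_\alpha$. In our situation it is therefore $W_\alpha+o(1)$ in $L^2$.

Now regard $f$ as a smooth function of $(x,y')$ over $W^*(B,S)$. By the chain rule, $\partial_if$ is the sum of $\tp_if$ and the terms obtained by inserting $\partial_i\mu_l$ between the two factors of $\tp_lf$. Consequently
\begin{equation}\label{eq:rec}
\ip f{W_\alpha}=\frac a{\sqrt m}\sum_{\gamma=\gamma_1i\gamma_2\in\Gamma}\ip{\tp_{l(\gamma)}f}{\,W_{\alpha_1}W_{\gamma_1}^*\otimes W_{\gamma_2}^*W_{\alpha_2}}+\omega(f),\qquad\sup_k|\omega|_k\leq\frac Cm,
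\end{equation}
once $\epsilon$ is small in terms of $\Lambda$. Indeed, $\omega$ collects the $o(1)$ above, the errors $\partial_i\mu_l-a(\partial_iP_l)(\hat x)$, and the term with $\tp_if$; the last two are bounded by Lemma \ref{lem:concat}. We may also assume that all the Wick polynomials and products in \eqref{eq:rec} have $L^2$ norm at most $C$.

Call $\gamma$ in \eqref{eq:rec} \emph{exceptional} if $\gamma_1$ and $\alpha_1$ end in the same letter, or $\gamma_2$ and $\alpha_2$ begin with the same letter. By (P3) there are at most $2\Lambda^2$ exceptional words. For any other $\gamma$, the tensor in \eqref{eq:rec} is $W_{\alpha_1\gamma_1^*}\otimes W_{\gamma_2^*\alpha_2}$. By (P1) the $l(\gamma)$ in the sum are distinct. So by (P2) and Lemma \ref{lem:concat}, the non-exceptional terms contribute to $|\cdot|_{k+1}$ at most
\begin{equation}\label{eq:generic}
R\max_\gamma\,[W_{\alpha_1\gamma_1^*}]_k[W_{\gamma_2^*\alpha_2}]_k,\qquad R:=3\Lambda^2.
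\end{equation}
The exceptional terms and $\omega$ contribute at most $\kappa:=C\Lambda^3m^{-1/2}$.

\emph{Step 2: induction on the degree.} Let $A_k$ be the maximum of $[W_\alpha]_k$ over $1\leq|\alpha|\leq6$, and $A_k'$ the maximum over $3\leq|\alpha|\leq6$. If $|\alpha|\geq3$, cut $\alpha$ so that $1\leq|\alpha_1|,|\alpha_2|\leq3$. Both words in \eqref{eq:generic} then have length between $1$ and $6$. If $|\alpha|\leq2$, cut it anywhere. The two words have total length $3$ or $4$, so if one is empty the other has length at least $3$. Therefore
\[
A_{k+1}'\leq RA_k^2+\kappa,\qquad A_{k+1}\leq R\max(A_k^2,A_k')+\kappa.
\]
For large $\Lambda$ we have $9R^3\kappa\leq C\Lambda^{-6}\leq1$. Starting from $A_{-1}=A'_{-1}=0$, induction gives $A_k'\leq2\kappa$ and
\[
A_k\leq A:=3R\kappa\leq C\Lambda^5m^{-1/2}\qquad\text{for all }k.
\]

\emph{Step 3: conclusion.} Apply \eqref{eq:rec} to $\alpha\in\Gamma_l$, cut at its second letter. The non-exceptional terms contribute at most $RA^2$. Expand the exceptional terms by \eqref{eq:wick}. The tensor $1\otimes1$ appears exactly once, for $\gamma=\alpha$. Each of the other $O(\Lambda^2)$ elementary tensors contains a nonempty word, so together they contribute at most $C\Lambda^3m^{-1/2}A$. Hence
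\[
\big|\ip f{W_\alpha}-am^{-1/2}\ip{\tp_lf}{1\otimes1}\big|\leq C\Lambda^{12}m^{-1}\|f\|_2.
\]
Multiplying by $am^{-1/2}$ and summing over the $m$ words of $\Gamma_l$, we get
\[
\big|\ip f{aP_l(\hat x)}-a^2\ip f{\eta_l}\big|\leq C\Lambda^{13}m^{-1/2}\|f\|_2\leq\tfrac12\|f\|_2.
\]
Integration by parts in $y_l'$ and in $S_l$ gives $|\ip f{\nu y_l'}-\nu^2\ip f{\eta_l}|\leq\epsilon\|f\|_2$ and $\ip f{\sqrt tS_l}=t\ip f{\eta_l}$. Adding up, $\|(\nu^2+a^2+t)\eta_l-\tilde y_l\|_2\leq1$. Pair this vector with $\eta_l$, and use $\ip{\tilde y_l}{\eta_l}=1$ and $\|\eta_l\|_2\leq t^{-1/2}$.
\end{proof}

\section{A Counterexample in Two or More Variables}\label{sec:two}

We realize the variables of the previous section as blocks of a single operator $y$, cut out by spectral projections of a second operator $z$. Fix $n\geq2$ and write
\[
X=(z,\zeta y,u),
\]
where $u$ is an $(n-2)$-tuple and $\zeta\in(0,1]$ is the scale of $y$. The other scales are $1$.

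\subsection{A family of potentials}

Let $k=m(2\Lambda+3)$ be the number of vertices. Let $z_0$ be semicircular with mean $6$ and variance $1$. Divide $[4,8]$ into intervals $J_v$, one for each vertex, of mass $1/k$ under the law of $z_0$. Choose smooth functions $0\leq f_v\leq1$ supported in the interior of $J_v$. For an edge $\{v,v'\}$ put
\[
Z_{vv'}=\vt\Big(\sqrt k\,\big(f_v(z)yf_{v'}(z)+f_{v'}(z)yf_v(z)\big)\Big),
\]
and for $\lambda\in[0,1]$ define
\[
\mu(z,y)=\Lambda\sqrt{\frac mk}\sum_{(v_0,\dots,v_4)\in\Gamma}Z_{v_0v_1}Z_{v_1v_2}Z_{v_2v_3}Z_{v_3v_4},\qquad V_\lambda=\frac12z^2+\frac12(y-\lambda\mu)^2+\frac12\sum_ju_j^2.
\]
The function $\mu$ is self-adjoint and bounded, and it vanishes when $\|z\|<4$. So the law of $Y$ is a free Gibbs law for every $V_\lambda$, and \eqref{eq:D} reads
\begin{equation}\label{eq:Dlambda}
D_\lambda(X)=H+\tfrac12\lambda^2\|\mu\|_2^2-\lambda\ip y\mu.
\end{equation}

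Let $p_0$ and $p_4$ be the spectral projections of $z$ for $\bigcup_{v\in\sV_0}J_v$ and $\bigcup_{v\in\sV_4}J_v$, and let $\Pi h=p_0hp_4+p_4hp_0$. Since $\vt$ is odd, $Z_{vv'}$ has only $(v,v')$ and $(v',v)$ blocks. Hence
\[
\mu=\Pi\mu,\qquad d_y\mu=\Pi\circ d_y\mu\circ(1-\Pi).
\]
Put $p=1_{[4,8]}(z)$, $\delta=\tau(p)$ and $\Delta=y-y^\flat$. As $\mu=p\mu p$, there is a constant $C$, depending on $\Lambda$, with
\begin{equation}\label{eq:U}
\|\mu\|_2^2\leq C\delta,\qquad|\ip y\mu|\leq C(\delta+\|\Delta\|_2^2).
\end{equation}

\begin{lem}\label{lem:lsi2}
There is a constant $C$, depending on $\Lambda$ and the $f_v$, such that $H\leq C\,\Phi^*(X\mid V_\lambda)$ and $D_\lambda(X)\leq C\,\Phi^*(X\mid V_\lambda)$ for all $X$ and all $\lambda\in[0,1]$.
\end{lem}

\begin{proof}
In this proof, constants may depend on $\Lambda$ and the $f_v$. Assume $I=\Phi^*(X\mid V_\lambda)<\infty$, and put $y'=y-\lambda\mu$. Then
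\[
\xi_z=z+b+e_z,\quad b:=-\lambda(d_z\mu)^*y',\qquad\xi_y=y'-\lambda(d_y\mu)^*\Pi y'+e_y,
\]
with $\|e_z\|_2,\|e_y\|_2\leq\sqrt I$. In particular $\Pi\xi_y=\Pi y'+\Pi e_y$. Also $H_u\leq I/2$.

We have $\ip{\xi_y}{\Pi y}=2\tau(p_0)\tau(p_4)\leq\delta$, so $\|\Pi y\|_2^2\leq\delta+(\sqrt I+\|\mu\|_2)\|\Pi y\|_2$. It follows that $\|\Pi y'\|_2^2$ and $\|\xi_y-y\|_2^2$ are at most $C(I+\delta)$. By Lemma \ref{lem:basic}(b) and \eqref{eq:tail},
\begin{equation}\label{eq:Hy}
H_y+\|\Delta\|_2^2\leq C(I+\delta).
\end{equation}

Next let $h$ be self-adjoint with $\|h\|\leq1$. The derivative $d_z\mu[h]$ is a finite sum of products of four factors. Three factors are bounded and lie in $pMp$. The fourth is the divided difference of $\vt$ applied to a sum of terms $AyA'$ with $\|A\|,\|A'\|\leq C$. Splitting this explicit $y$ as $y^\flat+\Delta$ gives $d_z\mu[h]=G_1+G_2$, where $\|G_1\|\leq C$, $\|G_2\|_2\leq C\|\Delta\|_2$, and both have support of trace at most $C\delta$. Since $y'-\Delta$ is bounded by $C$, we obtain $|\ip{y'}{d_z\mu[h]}|\leq C(\delta+\|\Delta\|_2^2)$. Thus
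\begin{equation}\label{eq:b}
\|d_z\mu[h]\|_2^2\leq C(I+\delta),\qquad\|b\|_1\leq C(I+\delta).
\end{equation}

When $h\in W^*(z)$ we can do better. The derivative of $f_v(z)$ in the direction $h$ is then $f_v'(z)h$. So $G=d_z\mu[h]$ satisfies $G=\Pi G$, and it is a smooth function over $W^*(z)$ of the blocks of $y$ that correspond to edges. No edge joins $\sV_0$ to $\sV_4$, hence $\ip G{\xi_y}=(\tau\otimes\tau)(\partial_yG)=0$. Therefore
\[
|\tau(bh)|=\lambda|\ip{y'}G|=\lambda|\ip{e_y}G|\leq C\sqrt{I(I+\delta)}.
\]
Moreover $G=0$ if $hp=0$. So the conditional expectation $b_0$ of $b$ onto $W^*(z)$ satisfies $b_0=pb_0$ and $\|b_0\|_1\leq C\sqrt{I(I+\delta)}$. Apply \eqref{eq:tail} and Lemma \ref{lem:basic}(c) to the variable $z$ alone:
\[
4\delta\leq\|z-z^\flat\|_2^2\leq I+C\sqrt{I(I+\delta)}.
\]
This forces $\delta\leq CI$. Now apply Lemma \ref{lem:basic}(c) within the full tuple, using \eqref{eq:b} and $\tau(bz)=\tau(b_0z)$, to get $H_z\leq CI$. With \eqref{eq:Hy} this gives $H\leq CI$, and \eqref{eq:Dlambda} and \eqref{eq:U} finish the proof.
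\end{proof}

\begin{lem}\label{lem:gain}
One can choose $\Lambda$, the $f_v$ and $\zeta$ so that $D_1(X_0)<0$ for some tuple $X_0$.
\end{lem}

\begin{proof}
Embed $W^*(z_0)$ in $\tilde B=M_k(\mathbb C)\otimes B$, with $B=L^\infty[0,1]$, so that $1_{J_v}(z_0)$ is the matrix unit $e_{vv}$. Then $f_v(z_0)=e_{vv}\otimes b_v$ with $0\leq b_v\leq1$. Let $(y',u)$ be standard and free from $\tilde B$, and put
\[
y=y'+\mu(z_0,y'),\qquad X_0=(z_0,\zeta y,u).
\]
Since $\mu(z_0,y)=\mu(z_0,y')$, we have $\tau(V_1(X_0))-n/2=18$. Also $K_u=0$, so $D_1(X_0)=18+K_y+K_z$. All arguments of $\vt$ have norm at most $2$ here, so the cutoffs play no role in values or derivatives.

\emph{The term $K_y$.} Write $y'=k^{-1/2}\sum e_{vv'}\otimes y'_{vv'}$, and similarly for $y$. The entries $y'_{vv'}$ form a standard family, free from $B$, of circular and semicircular operators \cite[Chapter 5]{VDN92}. Call $x_i$ the entries with $i\in\sE$. The entries of $y$ agree with those of $y'$, except that $y_l=y_l'+m\mu_l$ for $l\in\sO$, where
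\[
\mu_l=\frac\Lambda{\sqrt m}\sum_{(v_0,\dots,v_4)\in\Gamma_l}b_{v_0}x_{v_0v_1}b_{v_1}^2x_{v_1v_2}b_{v_2}^2x_{v_2v_3}b_{v_3}^2x_{v_3v_4}b_{v_4}.
\]
Choose the $f_v$ so that $\|b_v-1\|_2$ is small enough for the hypothesis of Proposition \ref{prop:hidden} to hold with $a=\Lambda$.

The vector $\xi_y(t)$ is a conditional expectation of the conjugate variable of $y(t)$ relative to $\tilde B$, and by \eqref{eq:heat} the latter is computed entry by entry. Thus
\[
\|\xi_y(t)\|_2^2\leq k^{-2}\sum_{v,v'}\|\eta_{vv'}(t)\|_2^2,
\]
where the $\eta_{vv'}(t)$ are the conjugate variables of the entries of $y(t)$ relative to $B$. At $t=0$, the chain rule shows that $\eta_{vv'}=y'_{vv'}$ for $(v,v')\notin\sE$, and that $\|\eta_i\|_2\leq C_\Lambda$ for $i\in\sE$. By Lemma \ref{lem:basic}(b), an entry in $\sE$ contributes at most $C\log\Lambda$ to $k^2K_y$, and all other entries satisfy $\|\eta_{vv'}(t)\|_2^2\leq1/(1+t)$. For $l\in\sO$ and $t\geq m^2$, apply Proposition \ref{prop:hidden} to the variables $y_l/m$, with $\nu=1/m$ and with $(t/m^2,t)$ in place of $(t,t')$. It shows that the entry $l$ contributes at most
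\[
\frac12\int_{m^2}^\infty\Big(\frac{1+m/\sqrt t}{m^2\Lambda^2+t}-\frac1{1+t}\Big)dt\leq2-\log\Lambda.
\]
As $\Lambda\to\infty$ we have $r/k^2\to1/2$ and $d/k^2\to0$. So we can fix $\Lambda$, and then the $f_v$, with $K_y\leq-20$ for every $\zeta$.

\emph{The term $K_z$.} Constants may now depend on these choices. Let $G=\partial_z\mu(z_0,y')$, and for a tensor $F_1\otimes F_2$ write $(F_1\otimes F_2)\#G=F_1GF_2$, using the outer actions. For a polynomial $F$ in $(z_0,y,u)$, integration by parts in $z_0$ with $y'$ held fixed gives
\begin{equation}\label{eq:zibp}
\ip{\partial_zF}{1\otimes1}=\ip F{z_0-6}-\ip{\partial_yF\#G}{1\otimes1}.
\end{equation}
The tensor $G$ is an absolutely convergent integral of elementary tensors of polynomials in $y$ over $W^*(z_0)$, of bounded degree. Since $\xi_y$ exists, \eqref{eq:adjoint} bounds the last term by $C\|F\|_2$. So $\xi_z$ exists, and $\|\xi_z(t)\|_2\leq C$ uniformly in $t$ and $\zeta$.

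If $F$ is instead a polynomial in $X_0+\sqrt tS$, its second variable is $\zeta y+\sqrt tS_y$. Integration by parts in $S_y$ bounds the last term of \eqref{eq:zibp} by $\zeta t^{-1/2}\|G\|_2\|F\|_2$. Hence $\xi_z(t)$ is within $C\zeta/\sqrt t$ of $\mathcal E_t(z_0-6)$. It also equals $\mathcal E_t(S_z)/\sqrt t$. Averaging the two with weights $1/(1+t)$ and $t/(1+t)$ gives
\[
\|\xi_z(t)\|_2\leq\frac1{\sqrt{1+t}}+\frac{C\zeta}{\sqrt t(1+t)}.
\]
Use this bound for $t\geq\zeta$ and the uniform bound for $t<\zeta$. It follows that $K_z\leq1$ for small $\zeta$, and then $D_1(X_0)\leq-1$.
\end{proof}

\subsection{The critical potential}

The bound of Lemma \ref{lem:lsi2} holds along the whole family, whereas $Y$ eventually ceases to be a minimizer. We stop at the last parameter for which it is one.

\begin{thm}\label{thm:two}
For every $n\geq2$ there are a smooth potential $V$ in $n$ variables and an $n$-tuple $Y$ of free centered semicircular operators such that:
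\begin{itemize}
\item[(i)] the law of $Y$ is the only free Gibbs law for $V$, and $Y$ minimizes $\chi^*(\,\cdot\mid V)$ and $\chi(\,\cdot\mid V)$;
\item[(ii)] $V$ satisfies $\LSI(\rho)$ for some $\rho>0$;
\item[(iii)] $V$ satisfies $\TI_{\chi^*}(\rho')$ for no $\rho'>0$.
\end{itemize}
\end{thm}

\begin{proof}
Fix the parameters as in Lemma \ref{lem:gain}. By \eqref{eq:Dlambda}, the set of $\lambda\in[0,1]$ such that $D_\lambda(X)\geq0$ for all $X$ is closed and contains $0$. It does not contain $1$. Let $\lambda_*<1$ be its maximum, and take $V=V_{\lambda_*}$. Then $Y$ is a minimizer, and Lemma \ref{lem:lsi2} gives (ii). The same lemma shows that $H=0$ for any free Gibbs law, which completes (i).

The first inequality of \eqref{eq:tail}, applied to $z$ and to $y$, gives $\delta+\|\Delta\|_2^2\leq2\zeta^{-2}W_2(X,Y)^2$. By \eqref{eq:Dlambda} and \eqref{eq:U}, there is then a constant $C'$ with
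\[
D_\lambda(X)\geq D_{\lambda_*}(X)-C'|\lambda-\lambda_*|\,W_2(X,Y)^2
\]
for all $X$ and $\lambda\in[0,1]$. If $\TI_{\chi^*}(\rho')$ held, the right side would be nonnegative whenever $|\lambda-\lambda_*|\leq\rho'/(2C')$. This contradicts the maximality of $\lambda_*$.
\end{proof}

\begin{rem}
The potential $V_1$ also has the law of $Y$ as its only free Gibbs law, but $Y$ does not minimize $\chi^*(\,\cdot\mid V_1)$.
\end{rem}

\section{The Microstates Talagrand Inequality}\label{sec:micro}

We now construct a potential with a long valley, of length about $\sqrt r\log\Lambda$ and slope about $\sqrt r$. Along the valley $\chi(\,\cdot\mid V)$ rises by at most about $r\log\Lambda$, which is much less than the squared length. The map of Proposition \ref{prop:hidden} is switched on gradually, so that $\chi^*(\,\cdot\mid V)$ rises only by about $r$, the squared slope. The position in the valley is the mean of a variable $z$. Since a potential contains no traces, we read this mean through an average over auxiliary variables $u$.

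\subsection{The potential}

Write
\[
X=(z,u,\zeta^2x,\zeta y),
\]
where $z$ is a single variable, $u$ is an $N$-tuple, and $x,y$ are indexed by $\sE,\sO$. We use real coordinates for $x$ and $y$. Thus $n=1+N+d+r$, and the scales are $1,1,\zeta^2,\zeta$.

Let $\sigma=4\sqrt r$ and $L=\sigma+r\log\Lambda/(\sigma+1)$. Choose a smooth $\psi$ with $\psi(s)=s$ for $s\leq\sigma$, $0\leq\psi'\leq1$, $\psi(L)\leq\sigma+1$, and $\psi'=1$ on $[L,\infty)$. Define $g$ and $\Theta$, vanishing on $(-\infty,\sigma]$, by
\[
g'=\psi(1-\psi')/r,\qquad\Theta'(s)=s-\psi(s),
\]
and put $a=e^g-1$. Then $0\leq g\leq\log\Lambda$, $0\leq\Theta'\leq L$, and
\begin{equation}\label{eq:profile}
\tfrac12s^2-\Theta(s)-rg(s)=\tfrac12\psi(s)^2.
\end{equation}
Choose also a smooth odd $\varphi$ with $\varphi(s)=s$ on $[-2L,2L]$, $|\varphi|\leq5L$, $0\leq\varphi'\leq1$, $|\varphi''|\leq1/(2L)$ and $\varphi'$ compactly supported. For a function $b$, let
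\[
T_b=\frac1N\sum_{j=1}^N\hat u_j\,b(z)\,\hat u_j,\qquad T=T_\varphi.
\]
With $w=\vt(P(\hat x))$, we set
\[
\mu_l=\tfrac12\big(a(T)w_l+w_la(T)\big),\qquad y'=y-\mu,\qquad V=\frac12\Big(z^2+\sum_ju_j^2+\sum_ix_i^2+\sum_l(y_l')^2\Big)-\Theta(T).
\]
As operators on $L^2$, the derivatives $dT$ and $d\mu$ have norm at most $C_\Lambda$, while $d_uT$ and $d_u\mu$ have norm at most $C_\Lambda/\sqrt N$. For a given $X$ we write
\[
c=\tau(\varphi(z)),\qquad p=1_{(\sigma,\infty)}(T),\qquad\delta=\tau(p),\qquad I=\Phi^*(X\mid V).
\]
The parameters are chosen in this order: $\Lambda$ large, then $\zeta$ and an auxiliary $\theta\in(0,1)$ small, then $N$ large. The constants $C_\Lambda$ do not depend on $\zeta$, $\theta$, $N$ or $X$.

\begin{lem}\label{lem:avg}
Let $b$ be one of $\varphi$, $\varphi'$ and $s\mapsto s\varphi'(s)$. If $N$ is large in terms of $\Lambda$ and $\theta$, then for all $X$
\[
\|T_b-\tau(b(z))\|_2\leq\theta(1+\sqrt{H_u}),\qquad\text{and}\qquad\delta\leq\theta^2H_u\quad\text{if }c\leq\sigma-2.
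\]
\end{lem}

\begin{proof}
If $S'$ is a standard $N$-tuple free from an operator $h$, then
\begin{equation}\label{eq:fock}
\Big\|\frac1N\sum_jS_j'hS_j'-\tau(h)\Big\|\leq\frac{3\|h\|}{\sqrt N}.
\end{equation}
To see this, write $S_j'=\ell_j+\ell_j^*$ with creation operators satisfying $\ell_i^*h\ell_j=\delta_{ij}\tau(h)$, and expand.

Assume $H_u<\infty$ and let $t_1\in(0,1)$. For some $t\in(0,t_1)$ the integrand defining $H_u$ is at most $2H_u/t_1$. Apply Lemma \ref{lem:basic}(b) and Theorem \ref{thm:dab} to $u(t)/\sqrt{1+t}$, relative to $W^*(z(t))$. We get a standard $S'$, free from $z(t)$, with $\|u(t)-\sqrt{1+t}\,S'\|_2^2\leq CH_u/t_1$. With constants $C'$ depending only on $b$ and $\vt$, we have
\begin{gather*}
\|T_b(z,u)-T_b(z(t),u(t))\|\leq C'\sqrt{t_1},\\
\|T_b(z(t),u(t))-T_b(z(t),\sqrt{1+t}\,S')\|_2^2\leq\frac{C'H_u}{Nt_1},\\
\|T_b(z(t),\sqrt{1+t}\,S')-\tau(b(z))\|\leq C'(\sqrt{t_1}+N^{-1/2}).
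\end{gather*}
The first two are Lipschitz bounds, and the third follows from \eqref{eq:fock}. Taking $t_1$ small and then $N$ large, we obtain $T_b=\tau(b(z))+A+A'$ with $\|A\|\leq\theta$ and $\|A'\|_2^2\leq\theta^2H_u$. This proves the first claim. If $b=\varphi$ and $c\leq\sigma-2$, then $\sigma\delta\leq\tau(pT)\leq(\sigma-1)\delta+\sqrt\delta\|A'\|_2$, which proves the second.
\end{proof}

By \eqref{eq:fock}, $\|T\|\leq1$ at $Y$. So $V=Q$ near $Y$, and \eqref{eq:D} applies. We have $\|\mu\|_2\leq C_\Lambda\sqrt\delta$, and $\|\mu_l\|_1$ and $\tau(\Theta(T))$ are at most $C_\Lambda\delta$. Splitting $y$ by \eqref{eq:tail}, we get, when $H<\infty$,
\begin{equation}\label{eq:DH}
|D(X)-H|\leq\tfrac14H+C_\Lambda\delta.
\end{equation}

\begin{lem}\label{lem:min}
$D(X)>0$ unless $X$ has the law of $Y$.
\end{lem}

\begin{proof}
We may assume $H<\infty$. If $c\leq\sigma-2$, then \eqref{eq:DH} and Lemma \ref{lem:avg} give $D(X)\geq H/2$. Suppose $c>\sigma-2$, and write
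\[
D(X)=H_z-\tau(\Theta(T))+H_u+H_x+\Big(\tfrac12\|y'\|_2^2-\tfrac r2+K_y\Big).
\]
Since $\|z\|_2\geq c\geq1$ and $c\leq5L$, Lemma \ref{lem:basic}(a) gives $H_z\geq\frac12c^2-\frac12-\log c\geq\frac12c^2-r$. Put $\omega=\|T-c\|_2$. Then $\tau(\Theta(T))\leq\Theta(c)+L\omega$, and
\[
\frac{\|y\|_2}{\sqrt r}\leq\frac{\|y'\|_2}{\sqrt r}+5a(c)+C_\Lambda\omega\leq5e^{g(c)}\Big(1+\frac{\|y'\|_2}{\sqrt r}\Big)(1+C_\Lambda\omega).
\]
By Lemma \ref{lem:basic}(a), $K_y\geq-r\log5-rg(c)-\sqrt r\|y'\|_2-C_\Lambda\omega$. So the last bracket is at least $-rg(c)-3r-C_\Lambda\omega$. By \eqref{eq:profile} and Lemma \ref{lem:avg},
\[
D(X)\geq\tfrac12\psi(c)^2-4r+H_u-C_\Lambda\theta(1+\sqrt{H_u})\geq\tfrac12(\sigma-2)^2-5r>0.\qedhere
\]
\end{proof}

\subsection{The logarithmic Sobolev inequality}

Assume $I<\infty$, and let $\varrho=(\varrho_z,\varrho_u,\varrho_x,\varrho_y)$ be the difference between the conjugate variables and $\D V$, in normalized variables. Thus
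\[
I=\|\varrho_z\|_2^2+\|\varrho_u\|_2^2+\zeta^{-4}\|\varrho_x\|_2^2+\zeta^{-2}\|\varrho_y\|_2^2.
\]
The function $\mu$ does not involve $y$. By the chain rule, the tuple $(z,u,x,y')$ therefore has conjugate variables $\xi'_y=\xi_y$ and $\xi'_v=\xi_v+(d_v\mu)^*\xi_y$ for $v=z,u,x$. Explicitly,
\begin{equation}\label{eq:lag}
\xi_z'=z-(d_zT)^*\Theta'(T)+e_z,\qquad\xi_x'=x+e_x,\qquad\xi_y'=y'+\varrho_y,
\end{equation}
where $e_v=\varrho_v+(d_v\mu)^*\varrho_y$. For small $\zeta$,
\begin{equation}\label{eq:res}
\|e_z\|_2\leq2\sqrt I,\qquad\|e_x\|_2+\|\varrho_y\|_2\leq C_\Lambda\zeta\sqrt I.
\end{equation}

\begin{lem}\label{lem:lsi}
$D(X)\leq CI$ for all $X$, with a universal constant $C$.
\end{lem}

\begin{proof}
\emph{Step 1: reduction to the valley.} In normalized variables, the gradient of $V-Q$ is $-\mu$ in the $y$ coordinates, and $-(dT)^*\Theta'(T)-(d\mu)^*y'$ in the others. By \eqref{eq:tail} and Lemma \ref{lem:basic}(b), applied to $y'$ alone, $\|y'-y'^\flat\|_2\leq\zeta\sqrt I$. The operators $a(T)$ and $\Theta'(T)$ are supported under $p$, and the divided difference of $a$ at $T$ annihilates the corner $(1-p)M(1-p)$. So $\|(d\mu)^*y'^\flat\|_2\leq C_\Lambda\sqrt\delta$, and the gradient of $V-Q$ has $L^2$ norm at most $C_\Lambda(\sqrt\delta+\zeta\sqrt I)$. By Lemma \ref{lem:basic}(b) and \eqref{eq:DH},
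\[
H\leq2I+C_\Lambda\delta,\qquad D(X)\leq3I+C_\Lambda\delta.
\]
If $c\leq\sigma-2$, then $\delta\leq\theta^2H$ gives $\delta\leq4\theta^2I$, and so $D(X)\leq4I$. The same conclusion holds if $I\geq C_\Lambda$, since $\delta\leq1$.

It remains to treat $c>\sigma-2$ and $I\leq C_\Lambda$. Below, $o(1)$ tends to $0$ as $\zeta,\theta\to0$ and then $N\to\infty$, for fixed $\Lambda$ and uniformly in such $X$. Since $H_u\leq C_\Lambda$, Lemma \ref{lem:avg} gives $T_b=\tau(b(z))+o(1)$ in $L^2$. By \eqref{eq:res}, $e_x$ and $\varrho_y$ are $o(1)$.

\emph{Step 2: the variable $z$.} Put $h=\Theta'(c)\in[0,L]$, $\bar z=\tau(z)$ and $v=\tau(z^2)-\bar z^2$. For a function $\beta$ we have $d_zT[\beta(z)]=T_{\beta\varphi'}$. Testing \eqref{eq:lag} against $1$ and $z$ gives
\[
\bar z=h\,\tau(\varphi'(z))-\tau(e_z)+o(1),\qquad\tau(z^2)=1+h\,\tau(z\varphi'(z))-\tau(e_zz)+o(1).
\]
In particular $|\bar z|\leq h+2\sqrt I+1$. The covariance of $z$ and $\varphi'(z)$ is at most $v/(2L)$, so $v\leq2+v/2+2\sqrt{Iv}$ and $v\leq C(1+I)$. Now $c\leq|\bar z|+\sqrt v$, whence
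\[
\sigma-2\leq\psi(c)=c-h\leq C(1+\sqrt I).
\]
As $\sigma=4\sqrt r$ is large, we conclude that
\begin{equation}\label{eq:slope}
r+\psi(c)^2+v\leq CI.
\end{equation}
If $|\bar z|\leq2L$, Taylor's formula gives $|c-\bar z|\leq v/(4L)$, and so $\bar z^2\leq c^2+2v$. If $|\bar z|>2L$, then $|\bar z|\leq2(|\bar z|-h)\leq4\sqrt I+2$. In both cases
\[
\tfrac12\tau(z^2)-\tau(\Theta(T))\leq\tfrac12c^2-\Theta(c)+CI.
\]

\emph{Step 3: the other variables.} We have $\|\xi_u-u\|_2\leq\sqrt I+C_\Lambda/\sqrt N$, so $H_u\leq I+o(1)$. Testing \eqref{eq:lag} against $x$ and $y'$ gives $\|x\|_2^2=d+o(1)$ and $\|y'\|_2^2=r+o(1)$. Both $\|\xi_z\|_2$ and $\|\xi_x\|_2$ are at most $C_\Lambda$. Since $d\leq4r/\Lambda$, Lemma \ref{lem:basic}(b) gives
\[
K_z+K_x\leq C(d+1)\log\Lambda\leq r.
\]

For $K_y$ we apply Proposition \ref{prop:hidden} with $B=W^*(z,u)$, $\nu=1$ and the scalar $a(c)$. Let us check its hypotheses. The condition on the conjugate variables follows from \eqref{eq:lag} and \eqref{eq:res}. By Theorem \ref{thm:dab}, $x$ is within $o(1)$ of a standard family, at which the coordinates of $P$ have norm at most $3$. So each coordinate of $P(\hat x)$ has spectral mass $o(1)$ outside $[-4,4]$, and $w_l-P_l(\hat x)$ and $\partial_iw_l-(\partial_iP_l)(\hat x)$ are $o(1)$ in $L^2$. Moreover $w_l$ and $\partial_iw_l$ are uniformly bounded, and $a(T)=a(c)+o(1)$ in $L^2$. This gives the conditions on $\mu$. Finally, when $y$ receives noise of variance $t\geq1$, the variables $x$ receive noise of variance $t'=t/\zeta^2\geq m^2$.

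The vector $\xi_y(t)$ is a conditional expectation of the vector $\eta$ in the proposition. For $t\leq1$ we use instead $\|\xi_y(t)\|_2^2\leq\|\xi_y\|_2^2\leq2r$. Since $1+a^2\geq e^{2g}/2$, we find
\[
K_y\leq r+\frac r2\int_1^\infty\Big(\frac{1+t^{-1/2}}{a(c)^2+t}-\frac1{1+t}\Big)dt\leq3r-rg(c).
\]
Insert all these bounds in \eqref{eq:D}. By \eqref{eq:profile} and \eqref{eq:slope},
\[
D(X)\leq\tfrac12c^2-\Theta(c)-rg(c)+C(I+r)=\tfrac12\psi(c)^2+C(I+r)\leq CI.\qedhere
\]
\end{proof}

\subsection{Failure of the transport inequality}

\begin{thm}\label{thm:micro}
For every $\varepsilon>0$ and all $n\geq n_0(\varepsilon)$, there are a smooth potential $V$ in $n$ variables and an $n$-tuple $Y$ of free centered semicircular operators such that:
\begin{itemize}
\item[(i)] the law of $Y$ is the only free Gibbs law for $V$, and the only minimizer of $\chi^*(\,\cdot\mid V)$ and of $\chi(\,\cdot\mid V)$;
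\item[(ii)] $V$ satisfies $\LSI(1)$;
\item[(iii)] $V$ does not satisfy $\TI_\chi(\varepsilon)$, and hence does not satisfy $\TI_{\chi^*}(\varepsilon)$.
\end{itemize}
\end{thm}

\begin{proof}
The construction above works for all large $N$, hence for all large $n$. Lemmas \ref{lem:min} and \ref{lem:lsi} and the inequality $\chi\leq\chi^*$ give (i), and $\LSI(\rho_0)$ with a universal $\rho_0>0$.

Let $X_0$ be the tuple for which $(z-L,u,x,y')$ is standard. It is the image of $Y$ under a translation of $z$, followed by the shear $y\mapsto y+\mu(z,u,x)$. Both maps preserve Lebesgue measure on tuples of matrices. Since $\mu$ is a uniform limit of polynomials on norm-bounded sets, they carry sufficiently accurate bounded microstates of $Y$ into any prescribed microstate space of $X_0$. Thus $\chi(X_0)\geq\chi(Y)$. At $X_0$ we have $\|T-L\|\leq C_\Lambda/\sqrt N$ by \eqref{eq:fock}, so \eqref{eq:profile} gives
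\[
\chi(X_0\mid V)-\chi(Y\mid V)\leq\tfrac12L^2-\tau(\Theta(T))\leq\tfrac12(\sigma+1)^2+r\log\Lambda+1\leq2r\log\Lambda.
\]
On the other hand, comparing the means of the first coordinates,
\[
W_2(X_0,Y)^2\geq L^2\geq\frac{r\log^2\Lambda}{17}.
\]
So $\TI_\chi(\rho)$ fails for $\rho>68/\log\Lambda$. A dilation of all the variables multiplies the constants in $\LSI$ and $\TI_\chi$ by the same factor. Dilate so that $\rho_0$ becomes $1$, having taken $\Lambda$ with $68/(\rho_0\log\Lambda)<\varepsilon$.
\end{proof}

\begin{thebibliography}{VDN92}

\bibitem[Bia03]{Bia03} P. Biane, \emph{Logarithmic Sobolev inequalities, matrix models and free entropy}, Acta Math. Sin. (Engl. Ser.) \textbf{19} (2003).

\bibitem[BCG03]{BCG03} P. Biane, M. Capitaine and A. Guionnet, \emph{Large deviation bounds for matrix Brownian motion}, Invent. Math. \textbf{152} (2003).

\bibitem[BS01]{BS01} P. Biane and R. Speicher, \emph{Free diffusions, free entropy and free Fisher information}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{37} (2001).

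\bibitem[BV01]{BV01} P. Biane and D. Voiculescu, \emph{A free probability analogue of the Wasserstein metric on the trace-state space}, Geom. Funct. Anal. \textbf{11} (2001).

\bibitem[BGL01]{BGL01} S. Bobkov, I. Gentil and M. Ledoux, \emph{Hypercontractivity of Hamilton--Jacobi equations}, J. Math. Pures Appl. \textbf{80} (2001).

\bibitem[CGP26]{CGP26} A. Chandra, M. Gordina and M. Peev, \emph{Free Bakry--\'Emery calculus}, arXiv:2608.23948.

\bibitem[Dab10]{Dab10} Y. Dabrowski, \emph{A non-commutative path space approach to stationary free stochastic differential equations}, arXiv:1006.4351.

\bibitem[DW26]{DW26} C.-P. Diez and M. Wirth, \emph{Geometric Ricci condition for free difference quotients}, arXiv:2612.40824.

\bibitem[FN17]{FN17} M. Fathi and B. Nelson, \emph{Free Stein kernels and an improvement of the free logarithmic Sobolev inequality}, Adv. Math. \textbf{317} (2017); arXiv:1605.05828.

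\bibitem[HPU04]{HPU04} F. Hiai, D. Petz and Y. Ueda, \emph{Free transportation cost inequalities via random matrix approximation}, Probab. Theory Related Fields \textbf{130} (2004).

\bibitem[HU06]{HU06} F. Hiai and Y. Ueda, \emph{Free transportation cost inequalities for non-commutative multi-variables}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{9} (2006).

\bibitem[Jek26]{Jek26} D. Jekel, \emph{On counterexamples to the unification of free entropy}, arXiv:2610.27243.

\bibitem[Led05]{Led05} M. Ledoux, \emph{A (one-dimensional) free Brunn--Minkowski inequality}, C. R. Math. Acad. Sci. Paris \textbf{340} (2005).

\bibitem[NW94]{NW94} N. Nisan and A. Wigderson, \emph{Hardness vs randomness}, J. Comput. System Sci. \textbf{49} (1994).

\bibitem[OAI26]{OAI26} OpenAI, \emph{A finite-entropy separation of microstates and nonmicrostates free entropy}, preprint (2026), github.com/openai/math.

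\bibitem[OV00]{OV00} F. Otto and C. Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. \textbf{173} (2000).

\bibitem[RU01]{RU01} T. Richardson and R. Urbanke, \emph{The capacity of low-density parity-check codes under message-passing decoding}, IEEE Trans. Inform. Theory \textbf{47} (2001).

\bibitem[Tal96]{Tal96} M. Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. \textbf{6} (1996).

\bibitem[Voi86]{Voi86} D. Voiculescu, \emph{Addition of certain non-commuting random variables}, J. Funct. Anal. \textbf{66} (1986).

\bibitem[Voi94]{VoiII} D. Voiculescu, \emph{The analogues of entropy and of Fisher's information measure in free probability theory, II}, Invent. Math. \textbf{118} (1994).

\bibitem[Voi98]{VoiV} D. Voiculescu, \emph{The analogues of entropy and of Fisher's information measure in free probability theory, V}, Invent. Math. \textbf{132} (1998).

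\bibitem[VDN92]{VDN92} D. Voiculescu, K. Dykema and A. Nica, \emph{Free random variables}, CRM Monograph Series 1, Amer. Math. Soc., 1992.

\end{thebibliography}

\end{document}
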